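# A Short Consistency Proof for Kernel Regression With Generated Regressors Under Strong Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Scholz, Sperlich and Nielsen (2016) support their two-step forecast of stock returns with a consistency theorem. It asserts the quasi complete convergence of the Nadaraya–Watson estimator with a generated regressor, for bounded responses and algebraically α-mixing data. We give a short, self-contained proof for their error model and their whole range of bandwidths and mixing rates. It uses no Fuk–Nagaev inequality, no sums of covariances and no Taylor expansion.

The original statement requires the standard deviation of the generation error to be Lipschitz, without saying how the constant depends on the sample size. For errors independent of the regressor, we prove the theorem for all admissible kernels if this constant obeys the same order bound as the standard deviation. For nonnegative kernels a bounded constant suffices. If the error is of smaller order than the bandwidth, neither this independence nor this Lipschitz condition is needed. Some qualification is unavoidable: with a bounded constant and a sign-changing kernel, the conclusion can fail.

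*Keywords:* Generated regressors; Kernel regression; Strong mixing; Complete convergence

*JEL:* C14; C22; C53

## 1. Introduction and Motivation

Many forecasts rely on a covariate that must itself be forecast. Scholz et al. (2016), for example, regress excess stock returns on a predicted bond yield. Their main theoretical result, Theorem 3.7, states that the Nadaraya–Watson estimator remains quasi completely consistent after such a substitution.

Their proof joins the error model of Sperlich (2009) to the scheme of Ferraty et al. (2001). The kernel is expanded to second order, and covariances at short and long lags are bounded separately. The resulting variance bound is then inserted into the Fuk–Nagaev inequality of Rio (2000). This takes four propositions and two imported inequalities, one of which rests on a coupling construction. We know of no other proof of the theorem. Coupling inequalities are also the usual tool for observed regressors, see Liebscher (1996) and Bosq (1998). More recently, Lovas and Tukora (2026) use Rio's inequality to analyse a robust version of the estimator.

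Martingale methods offer another route. McLeish (1975) and Andrews (1988) derive laws of large numbers by conditioning on the distant past. De Jong (1995) and Chen and White (1996) combine this device with exponential martingale inequalities, the latter with applications to kernel estimators. Dedecker and Merlevède (2016) replace coupling by martingale approximation in a deviation bound. Atchadé (2009) gives a martingale proof of the almost sure consistency of kernel regression, for observed regressors from a geometrically ergodic Markov chain and bandwidths $n^{-\beta}$ with $\beta<1/4$.

Our proof takes this second route and rests on two observations. First, the assumptions force the bandwidth to exceed $n^{-1/2}$. A crude deviation bound is therefore enough, and it involves only the variance of one summand and one mixing coefficient. Second, the kernel need not be expanded. Averaged over the generation error it is again a smoothing kernel, whose mass is controlled by the fundamental theorem of calculus.

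The individual devices are known. The exponential martingale is of the kind used by Freedman (1975). Splitting a sum into residue classes and recombining them by convexity goes back to Hoeffding (1963). Agarwal and Duchi (2013) and Abélès et al. (2024) use such classes together with delayed conditioning. The last step for the bias is Bochner's argument, as in Parzen (1962). Our contribution is their combination into a short proof, which quotes none of these results.

Section 2 sets out the model and the assumptions. Section 3 states three auxiliary results and the theorem. Section 4 gives two counterexamples, and Section 5 compares the two proofs. The proofs themselves are collected in the Appendix.

## 2. The estimation framework

For each $n$, let $(X_i,Y_i,u_i)$, $i=1,\dots,n$, be real triples, each distributed as $(X,Y,u)$. The law of $(X,Y)$ does not depend on $n$. In place of $X_i$ one observes

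$$\hat X_i=X_i+b(X_i)+u_i\,\sigma(X_i),\qquad E(u\mid X)=0,\quad E(u^2\mid X)=1, \tag{1}$$

where the functions $b$ and $\sigma$ depend on $n$. At a fixed point $x$, the regression function $m(x)=E(Y\mid X=x)$ is estimated by

$$\hat m(x)=\frac{\sum_{i=1}^n Y_iw_i}{\sum_{i=1}^n w_i},\qquad w_i=K\Big(\frac{\hat X_i-x}{h}\Big), \tag{2}$$

with $\hat m(x)=0$ if the denominator vanishes. A sequence $\xi_n$ converges *quasi completely* to $\xi$ if $\sum_nP(|\xi_n-\xi|>\varepsilon)<\infty$ for every $\varepsilon>0$.

The mixing coefficient $\alpha(q)$ is the supremum of $|P(A\cap B)-P(A)P(B)|$ over all $n$ and $j$, all events $A$ determined by the triples up to time $j$, and all events $B$ determined by those from time $j+q$ on. Let $h_0$ be the bandwidth and $\delta\ge1$ the dimension of the first estimation step. Put

$$s=(nh_0^\delta)^{-1},\qquad \Delta=\max\{h,\ s/h,\ s^2/h^3\},$$

so that $\Delta$ is the slowest of the three rates in Scholz et al. (2016). Writing $\operatorname{Lip}$ for the Lipschitz constant, we use the following assumptions.

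- **(H1)** $Y$ is bounded and $X$ has a bounded density $f$. Both $f$ and $m$ are continuous at $x$, and $f(x)>0$.
- **(H2)** $K$ is continuous, vanishes outside $[-R,R]$, and $\int K=1$.
- **(H3)** $\alpha(q)=O(q^{-a})$ for some $a>0$, and $E(Y\mid X,u)=m(X)$.
- **(H4)** $\|b\|_\infty+\operatorname{Lip}(b)=O(h_0^2)$ and $\|\sigma\|_\infty^2=O(s)$. Moreover $h\to0$, $nh\to\infty$, $h_0^2=o(h)$ and $s=o(h)$.
- **(H5)** For some $c_1,c_2,\theta>0$,

$$c_1n^{\frac{3-a}{a+1}+\theta}\le\Delta\le c_2n^{\frac1{1-a}-\theta}.$$

These are assumptions of the original theorem, and (H5) is its condition (11). We drop the joint densities of $(X_i,X_j)$, the derivatives of $f$ and $K$, the condition $\int zK(z)\,dz=0$, and the higher moments of $u$.

Two phrases of the original need to be made precise. The first is that the errors are "independent". If they are independent of each other and of the data, then (H3) follows from the mixing rate assumed there for $(X_i,Y_i)$. Indeed, the mixing bound holds conditionally on the errors, and the conditional probabilities of $A$ and $B$ are independent because they involve disjoint sets of errors. On any reading, the original proof uses (H3): it applies mixing inequalities to the variables $Y_iw_i$, and it replaces $Y_i$ by $m(X_i)$ in their mean.

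The second is that $\sigma$ is Lipschitz. Since $\sigma$ changes with $n$, the size of its constant matters. The natural reading is $\operatorname{Lip}(\sigma)=O(\sqrt s)$. It parallels the assumption on $b$, and it holds when $\sigma$ is $\sqrt s$ times a fixed bounded Lipschitz function. This reading is case (a) below. Cases (b) and (c) address weaker readings of the two phrases.

- **(a)** $u$ is independent of $X$, and $\operatorname{Lip}(\sigma)=O(\sqrt s)$.
- **(b)** $u$ is independent of $X$, $\operatorname{Lip}(\sigma)=O(1)$, and $K\ge0$.
- **(c)** $s=o(h^2)$.

## 3. Mathematical justification

Throughout, $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line. Only one consequence of (H5) is needed.

**Lemma 3.1.** *Under (H4) and (H5), $a>3$ and $nh^2\to\infty$. In particular, with $\gamma=1/2$,*

$$0<\gamma<\frac{a-1}{a+1}\qquad\text{and}\qquad h\ge n^{-\gamma}\ \text{ for all large } n. \tag{3}$$

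Serial dependence enters only through the next inequality.

**Lemma 3.2.** *Let $Z_1,\dots,Z_n$ be centred, with $|Z_i|\le1$, $EZ_i^2\le v$ for some $v>0$, and mixing coefficients at most $\alpha(\cdot)$. For every integer $q\ge1$ and every $0<\lambda\le1$,*

$$P\Big(\Big|\sum_{i=1}^nZ_i\Big|>3\lambda nv\Big)\le 2\exp\Big(-\frac{\lambda^2nv}{q}\Big)+\frac{6\alpha(q)}{\lambda^2v}.$$

For the bias, we average the kernel over the generation error. Let $\nu_t$ be the conditional law of $u$ given $X=t$. Choose it with mean zero and variance one for every real $t$, and free of $t$ in cases (a) and (b). For $G\in\{K,|K|\}$ define

$$T_y(t)=\frac{t+b(t)+y\sigma(t)-x}{h},\qquad k_G(t)=\int G(T_y(t))\,\nu_t(dy),\qquad \kappa=\int k_K(t)\,dt.$$

Put $\rho^2=\sup_t\{b(t)^2+\sigma(t)^2\}$, which is $o(h)$ by (H4). If $|t-x|\ge2Rh$, then $K(T_y(t))\neq0$ forces $|b(t)+y\sigma(t)|\ge|t-x|/2$. Chebyshev's inequality therefore gives

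$$k_{|K|}(t)\le\frac{4\|K\|_\infty\,\rho^2}{(t-x)^2}\qquad\text{for }|t-x|\ge2Rh. \tag{4}$$

Together with (4), the next result says that $k_K/\kappa$ is an approximate identity at $x$.

**Proposition 3.3.** *Assume (H2), (H4) and one of (a), (b), (c). Then, for all large $n$,*

$$\kappa\ge ch\qquad\text{and}\qquad\int k_{|K|}\le C\kappa .$$

The main theorem now follows in a few lines.

**Theorem 3.4.** *Assume (H1)–(H5) and one of (a), (b), (c). Then $\hat m(x)\to m(x)$ quasi completely. The same holds if (H5) is replaced by condition (3) for some $\gamma$.*

For sufficiently fast mixing, (H4) already implies (3).

**Corollary 3.5.** *If $a>1+4/\delta$, and in particular if $a>5$, assumption (H5) can be omitted from Theorem 3.4.*

## 4. Two counterexamples

The original proof bounds the Taylor remainder in $Ew_i/h$ by $O(s/h^2)$, a bound that tends to zero only in case (c). The assumptions allow other bandwidths. For example, $\delta=1$, $h=n^{-1/4}$ and $h_0=n^{-1/2}$ give $s=h^2$, and (H5) holds with $a=7$ and $\theta=1/12$. Theorem 3.4 covers such bandwidths through (a) or (b). The next result shows that these two conditions cannot simply be removed.

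**Proposition 4.1.** *Take any bandwidths that satisfy (H4) and (H5) but not $s=o(h^2)$. In each of the following settings there is a model satisfying (H1)–(H5) in which $\hat m(x)$ does not converge to $m(x)$, even in probability:*

1. *$u$ is independent of $(X,Y)$, $\operatorname{Lip}(\sigma)\le1/2$, and $K$ changes sign;*
2. *$\sigma$ is constant, $K\ge0$, and the conditional law of $u$ depends on $X$ and $n$.*

*In both models the triples are i.i.d. for each $n$, $b=0$, $u$ is bounded and has a density, $f$ is smooth, and $K$ is smooth and even.*

If "Lipschitz" means only a bounded constant, the first model meets every printed assumption of the original theorem. On that reading, the original statement is true for given bandwidth sequences exactly when $s=o(h^2)$. Case (c) thus proves it for all the bandwidths for which it holds.

## 5. Concluding remarks and outlook

The simplification comes from never estimating the variance of a sum. Lemmas 3.1 and 3.2 take the place of the Fuk–Nagaev inequality, Billingsley's inequality and Propositions 3.3–3.6 of Scholz et al. (2016). The variance of a single summand is read off from Proposition 3.3 above, which also controls the bias. The argument needs less smoothness than the original one, and it replaces the two-sided condition (H5) by a lower bound on the bandwidth.

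Like the original theorem, ours takes representation (1) and assumption (H3) as given. Whether a particular first-step estimator satisfies them is a separate question, especially when both steps use the same sample. We have not treated that question or the local linear extension.

## Appendix A. Proofs

**Proof of Lemma 3.1.** By (H4), $s^2/h^3=(s/h)^2/h=o(n)$, and so $\Delta=o(n)$. The lower bound in (H5) therefore excludes $a\le1$. The upper bound now gives $\Delta\to0$, and the lower bound then forces $a>3$.

For large $n$ we have $h_0^\delta\le h_0\le\sqrt h$, hence $s^2\ge(n^2h)^{-1}$. Thus

$$(nh^2)^{-2}\le s^2/h^3\le\Delta\longrightarrow0. \qquad\square$$

**Proof of Lemma 3.2.** Let $\mathcal F_j$ be generated by $Z_1,\dots,Z_j$, and trivial for $j\le0$. Put

$$A_i=E(e^{\lambda Z_i}\mid\mathcal F_{i-q}),\qquad S=\sum_{i=1}^n(\lambda Z_i-\log A_i),\qquad D=\sum_{i=1}^n(A_i-EA_i)^+ .$$

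Since $e^z\le1+z+z^2$ on $[-1,1]$, we have $EA_i\le1+\lambda^2v$. With $\log A_i\le A_i-1$, this gives

$$\lambda\sum_{i=1}^nZ_i\le S+D+\lambda^2nv. \tag{A.1}$$

For $r=1,\dots,q$, let $\Pi_r$ be the product of the factors $e^{\lambda Z_i}/A_i$ with $i\equiv r \pmod q$. The factor with index $i$ has conditional mean one given $\mathcal F_{i-q}$, and the earlier factors of $\Pi_r$ are $\mathcal F_{i-q}$-measurable. Hence $E\Pi_r=1$. By the inequality of arithmetic and geometric means,

$$Ee^{S/q}=E\big[(\Pi_1\cdots\Pi_q)^{1/q}\big]\le1 .$$

Next, the event $B=\{A_i>EA_i\}$ belongs to $\mathcal F_{i-q}$, so

$$E(A_i-EA_i)^+=\operatorname{cov}(e^{\lambda Z_i},1_B)=\int_0^e\operatorname{cov}\big(1_{\{e^{\lambda Z_i}>z\}},1_B\big)\,dz\le3\alpha(q).$$

Markov's inequality now yields

$$P(S>\lambda^2nv)\le e^{-\lambda^2nv/q},\qquad P(D>\lambda^2nv)\le\frac{3\alpha(q)}{\lambda^2v}.$$

Outside these two events, (A.1) gives $\sum_iZ_i\le3\lambda nv$. The same argument applies to $-Z_i$. $\square$

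**Proof of Proposition 3.3.** In cases (a) and (c) we show that

$$\int k_G=h\int G+o(h)\qquad\text{for }G\in\{K,|K|\}, \tag{A.2}$$

which implies both assertions.

In cases (a) and (b), let $L=\max\{\operatorname{Lip}(b),\operatorname{Lip}(\sigma)\}$. For each $y$, the map $T_y$ is Lipschitz and tends to $\pm\infty$ as $t\to\pm\infty$. Apply the fundamental theorem of calculus to the Lipschitz function $\Gamma\circ T_y$, where $\Gamma'=G$. This gives $\int G(T_y)\,T_y'\,dt=\int G$, whether or not $T_y$ is monotone. Since $|hT_y'-1|\le L(1+|y|)$ almost everywhere,

$$\Big|\int G(T_y(t))\,dt-h\int G\Big|\le L(1+|y|)\int|G(T_y(t))|\,dt. \tag{A.3}$$

Also $\int k_G=E\int G(T_u(t))\,dt$, by independence and Fubini's theorem.

*Case (a).* The integrand on the right of (A.3) is bounded, and it vanishes unless $|t-x|\le Rh+\rho(1+|y|)$. Setting $y=u$ and taking expectations bounds the error in (A.2) by $C(Lh+L\rho)$. This is $o(h)$, because $L^2=O(h_0^4+s)=o(h)$ and $\rho^2=o(h)$.

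*Case (b).* Here $\int k_{|K|}=\kappa$. By (A.3), $\int K(T_y(t))\,dt\ge h/\{1+L(1+|y|)\}$. Jensen's inequality and $E|u|\le1$ give $\kappa\ge h/(1+2L)$, and $L$ is bounded.

*Case (c).* Here $\rho=o(h)$. At $t=x+hz$, the function $y\mapsto T_y(t)-z$ has $L^2(\nu_t)$-norm at most $\rho/h\to0$. Since $G$ is bounded and continuous, $k_G(x+hz)\to G(z)$ for every $z$. By (4) and the boundedness of $K$, we have $|k_G(x+hz)|\le C/(1+z^2)$. Dominated convergence gives (A.2). $\square$

**Proof of Theorem 3.4.** By Lemma 3.1 we may assume (3). Let $n$ be large. For $l\in\{0,1\}$ put

$$N_l=\frac1{n\kappa}\sum_{i=1}^nY_i^lw_i,\qquad g_l=m^lf .$$

The estimator is $N_1/N_0$ when $N_0\ne0$, and division is continuous at $(g_1(x),g_0(x))$ because $f(x)>0$. It therefore suffices to show that $N_l\to g_l(x)$ quasi completely.

*The mean.* By (H3), $EN_l=\kappa^{-1}\int g_lk_K$. For fixed $\eta>0$, split the integral at $|t-x|=\eta$. Since $g_l$ is bounded, Proposition 3.3 and (4) give

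$$|EN_l-g_l(x)|\le\frac1\kappa\int|g_l(t)-g_l(x)|\,k_{|K|}(t)\,dt\le C\sup_{|t-x|\le\eta}|g_l(t)-g_l(x)|+\frac{C\rho^2}{\eta h},$$

with $C$ independent of $\eta$. Letting $n\to\infty$ and then $\eta\to0$ shows that $EN_l\to g_l(x)$.

*The deviation.* Choose a constant $M$ with $|Y_i^lw_i|\le M/2$, and put $Z_i=\{Y_i^lw_i-E(Y_i^lw_i)\}/M$. Then $|Z_i|\le1$. By Proposition 3.3, for some constant $C_1$,

$$EZ_i^2\le C\,E|w_i|\le C\|f\|_\infty\int k_{|K|}\le C_1\kappa=:v,$$

and $v\ge cn^{-\gamma}$ by (3). Given $\varepsilon>0$, fix $\lambda\in(0,1]$ with $3\lambda MC_1\le\varepsilon$. By (3) there is a $\beta$ with $(1+\gamma)/a<\beta<1-\gamma$. Lemma 3.2 with $q=\lceil n^\beta\rceil$ gives

$$P(|N_l-EN_l|>\varepsilon)\le2\exp(-cn^{1-\gamma-\beta})+Cn^{\gamma-a\beta}.$$

Both terms are summable, since $1-\gamma-\beta>0$ and $\gamma-a\beta<-1$. $\square$

**Proof of Corollary 3.5.** For large $n$, (H4) gives $h_0\le\sqrt h$ and $h\ge s\ge n^{-1}h^{-\delta/2}$. Hence $h\ge n^{-\gamma}$ with $\gamma=2/(2+\delta)$. This $\gamma$ is less than $(a-1)/(a+1)$ exactly when $a>1+4/\delta$. $\square$

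**Proof of Proposition 4.1.** Along some infinite set of $n$ we have $h^2=O(s)$. We work along this set and put $\sigma=0$ for all other $n$. Let $x=0$ and $b=0$. Let $f$ be a smooth bounded density that is constant and positive near $0$. Let $Y$ be independent of $(X,u)$ and uniform on $\{0,2\}$, so that $m=1$. Take the triples i.i.d.

*First model.* Let $u$ be uniform on $[-\sqrt3,\sqrt3]$ and independent of $X$. Put $\sigma(t)=h\tau(t/h)$ with $\tau(z)=\min\{|z|,1\}/2$. For continuous $G$ with compact support and large $n$,

$$EG(\hat X_1/h)=hf(0)\Lambda(G),\qquad\Lambda(G)=E\int G(z+u\tau(z))\,dz.$$

Let $K_0$ and $K_1$ be smooth even probability densities, supported in $[-1/8,1/8]$ and in $\{2\le|z|\le3\}$ respectively.

Since $1-\sqrt3/2>1/8$, only $|z|<1$ contributes to $\Lambda(K_0)$. There the argument is $z(1\pm u/2)$, according to the sign of $z$. Hence

$$\ell:=\Lambda(K_0)=E\big[(1-u^2/4)^{-1}\big]>1 .$$

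Since $1+\sqrt3/2<2$, we have $K_1(z+u\tau(z))=K_1(z+u/2)$ for all $z$, so $\Lambda(K_1)=1$. The kernel $K=(\ell K_1-K_0)/(\ell-1)$ therefore satisfies $\int K=1$, $\Lambda(K)=0$ and $\Lambda(K^2)>0$.

Thus $Ew_i=0$ and $d_n^2:=nEw_1^2\to\infty$, so $\sum_iw_i=O_P(d_n)$. If $\hat m(0)\to1$ in probability, then with probability tending to one

$$\sum_i(Y_i-1)w_i=(\hat m(0)-1)\sum_iw_i,$$

and the right side is $o_P(d_n)$. The left side is a sum of independent, centred, uniformly bounded terms with total variance $d_n^2\to\infty$. Divided by $d_n$, it is asymptotically standard normal by Lindeberg's theorem. This is a contradiction.

*Second model.* Take two densities with mean zero, variance one and disjoint compact supports, at distance $d>0$ from each other. Let $K$ be a smooth even probability density supported in $[-d/3,d/3]$, and let $\sigma\equiv h$. Given $X=t$, a nonzero weight requires $|u+t/h|\le d/3$. This interval of values of $u$ meets at most one of the two supports. Draw $u$ from the first density if the interval misses its support, and from the second otherwise. Then all weights vanish almost surely, and $\hat m(0)=0\neq m(0)$. $\square$
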